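# Curse of Context: The Exact Look-Back Exponent at Which Order-Blind Transformers Stop Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ke, Liang, Shi, Song and Yang asked why attention loses to a linear residual model on noisy state space data, and traced the loss to gradient descent in a two-layer network. We determine the limits of the whole class containing that network: transformers without positional encoding or masking, of any depth and width, with any weights. For a stationary state space model with even state dimension $N$, typical frequencies and noise level $\sigma\to0$, there is a phase transition at look-back length
$$d=\sigma^{-(3-2/N)}.$$
With a shorter window, some such transformer has vanishing risk. With a longer window, all of them have average risk asymptotically at least half the signal variance, while a linear residual model has risk $O(\sigma^2)$. Thus more history destroys information. We also prove that, for every stationary ergodic signal observed in noise, the best such transformer becomes a function of the last token alone as the window grows.

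## 1 Introduction

Transformers are widely used for time series forecasting (TSF), yet Zeng et al. [ZCZX23] found that one linear layer often does better. They also found that a longer look-back window helps the linear model, whereas the transformers stagnate or deteriorate.

Ke et al. [KLS+24] proposed a theory of the first finding. They draw $x\in\mathbb R^d$ from a noisy state space model (SSM) and train
$$f(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\big\langle \mathsf{softmax}(x_d\,w_r\,x),\,x\big\rangle \tag{1}$$
in the kernel regime. They argue that *asymmetric learning* prevents this network from capturing the residual feature, so that it fails when the series changes sign. They suggest remedies, including differential attention and other optimizers. The underlying question remains: is the failure caused by training, or is it forced on attention whatever its size and weights?

The network (1) sees only $x_d$ and the unordered multiset of earlier values. The same holds for every transformer without positional information. We call such forecasters *order-blind*. This symmetry does not itself answer the question, since the multiset can determine the hidden state.

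We show that the answer depends on an interaction between noise and window length. In a long noisy window, the old observations hide the recent ones. Our contributions are:

- **A sharp transition (Theorem 5.1).** On the stationary SSM, order-blind forecasting succeeds below $d=\sigma^{-(3-2/N)}$ and is impossible above it. Both directions hold for every even $N$.
- **A law for all ergodic signals (Theorem 5.2).** At any fixed noise level, the unordered history becomes useless as $d\to\infty$. No linearity, Gaussianity or mixing is needed.
- **Consequences for sign changes and for design (Sections 6 and 7).** In long windows, the failure at sign changes survives every choice of depth, width and optimizer. For signals with trivial remote past, bounded absolute positional encodings also fail if the embeddings are noisy.

## 2 Related Work

**Time Series Forecasting.** The closest work is [KLS+24], which treats the architecture (1) under gradient descent. Later separations concern linear attention [CZLZ25, ZWGZ25]. In [ZWGZ25], for example, the gap to linear prediction has order $1/d$ and vanishes with the context. Permutation invariance was proposed as a cause in [ZCZX23] and is stated formally in [Cir26] and [CCW26, Proposition 18]. Those statements do not bound the risk of the best invariant predictor.

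**Theory for Understanding Attention.** Hahn [Hah20] and Veličković et al. [VPBP24] show that a single token loses influence in a long context when the weights stay bounded. Our lower bounds allow unbounded weights and architectures that grow with $d$. For the positive direction we use the representation of symmetric functions from [ZKR+17].

**Unordered Data.** Unlabeled sensing recovers a vector from shuffled linear measurements, usually with a random design [UHV18, LWX24]. Our design is a single orbit, and the transition comes from its approximate shift invariance. Theorem 5.2 is related to zero–one laws for exchangeable events [HS55, AP79]. Its proof borrows the idea of hiding a sample among others from privacy amplification by shuffling [BBGN19, FMT21].

**Toral Translations.** We use Schmidt's discrepancy theorem [Sch64], later sharpened by Beck [Bec94]. Truncating small divisors and organizing resonances into a lattice follow Dolgopyat and Fayad [DF14], who found the discrepancy scale $M^{(q-1)/2q}$ for convex bodies in the $q$-torus. We apply these tools to an inverse problem with noise.

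## 3 Background: Symmetry Alone Does Not Explain the Gap

Take a noiseless sinusoid of known, typical frequency. Its state has two coordinates. The last value and the sum of the window are two independent linear measurements of that state. Hence one uniform attention head and a residual connection forecast it exactly, however long the window is.

The sum of the signal stays bounded as $d$ grows, while observation noise adds $\sigma\sqrt d$ to it. This particular forecaster therefore breaks down at $d\approx\sigma^{-2}$. We will show that no order-blind forecaster has a better exponent when $N=2$. For $N>2$, nonlinear statistics work for polynomially longer.

## 4 Preliminary: Problem Definition

### 4.1 Task and Data

In [KLS+24] the signal is $u_k=\langle P_k,h\rangle$, where $h$ is a standard Gaussian state evolving linearly. The state is stationary exactly when its transition matrix is orthogonal. We take a rotation, written in normal form.

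**Definition 4.1 (Stationary SSM).** Fix $N=2q$ and $\lambda_1,\dots,\lambda_q>0$ with $\sum_j\lambda_j^2=1$.

- The frequency vector $\omega$ is uniform on $[0,1)^q$.
- The features are $P_k=(\lambda_j\cos2\pi k\omega_j,\ \lambda_j\sin2\pi k\omega_j)_{j\le q}\in\mathbb R^N$.
- The signal is $u_k=\langle P_k,h\rangle$, with $h\sim\mathcal N(0,I_N)$.
- The observations are $x_k=u_k+\sigma\xi_k$, with independent standard normal $\xi_k$.
- The input is $x=(x_1,\dots,x_d)$ and the label is $y=x_{d+1}$.

The forecaster may depend on $\omega$, $\sigma$ and $d$. Randomness of $\omega$ only specifies what a typical system is. Unlike [KLS+24], we keep $N$ fixed as $d$ grows. We also drop their orthogonality condition on the features, which would force a stationary signal to have zero lag-one correlation.

### 4.2 Model and Training

**Definition 4.2.** A measurable $F:\mathbb R^d\to\mathbb R$ is *order-blind* if it depends only on $x_d$ and the multiset $\mathcal B=\{x_1,\dots,x_{d-1}\}$. Write
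$$\mathcal L(F)=\mathbb E[(F(x)-y)^2\mid\omega],\qquad \mathcal L^*=\inf_{F\text{ order-blind}}\mathcal L(F).$$

This class contains (1). It also contains every stack of unmasked attention and token-wise layers without positional encoding, whether pooled or read at the last token. Conversely, such transformers approach $\mathcal L^*$ arbitrarily closely (Fact B.4). A lower bound on $\mathcal L^*$ thus applies to every training algorithm, with any amount of independent training data.

The baseline is the residual linear network $f_{\rm lin}(x)=\langle w,x-x_d\mathbf 1\rangle+x_d$ of [ZCZX23, KLS+24].

## 5 The Critical Look-Back Window

### 5.1 Phase Transition on State Space Data

Let $v=(u_{d+1}-u_{d-1})/2$ be the current velocity of the signal.

**Theorem 5.1 (Main result).** In Definition 4.1, fix $\alpha>0$, set $d=\lceil\sigma^{-\alpha}\rceil$, and let $\sigma\to0$.

- **Part 1.** If $\alpha<3-2/N$, then $\mathbb E\,\mathcal L^*\to0$.
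- **Part 2.** If $\alpha>3-2/N$, then $\mathbb E[v\mid\omega,x_d,\mathcal B]\to0$ in $L^2$. Moreover,
$$\mathcal L^*\ge\sum_{j}\lambda_j^2\sin^2(2\pi\omega_j)-o(1)$$
in probability. In particular, $\liminf\mathbb E\,\mathcal L^*\ge1/2$.
- **Part 3.** For every $\omega$ and $d>N$, some $f_{\rm lin}$ has $\mathcal L(f_{\rm lin})\le4^{N+1}\sigma^2$.

*Proof sketch.* Shift the window by $M$ steps. The number of signal values below a given level changes by about $M^{(1-1/q)/2}$. The sorted signal therefore moves by about $M^{(1-1/q)/2}/\sqrt d$ in Euclidean norm. Noise hides the shift when
$$M^{1-1/q}\ll d\sigma^2 .$$
The last observation has resolution $\sigma$, so it can choose among about $1/\sigma$ candidate shifts. Setting $M=1/\sigma$ gives the exponent.

For Part 1, we read the phases of resonant Fourier modes from the multiset. Lattice duality then locates the state up to time reversal and a short shift. After a local refinement, $x_d$ removes both ambiguities. Full proofs are in Appendices D, E and F. ∎

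### 5.2 Long Windows on Every Ergodic Signal

Let $(u_k)_{k\in\mathbb Z}$ be any stationary ergodic process in a standard Borel space. Given $u$, let the tokens $x_k\in\mathbb R^D$ be independent, with strictly positive densities $\kappa(u_k,\cdot)$. Additive Gaussian noise is one example. Let $y$ be a fixed square-integrable function of $(x_{d+1},x_{d+2},\dots)$.

**Theorem 5.2.** Fix $p\ge1$. Let $z=(x_{d-p+1},\dots,x_d)$, and let $\mathcal B$ be the multiset of the earlier tokens in the window. Then
$$\lim_{d\to\infty}\mathbb E\big(\mathbb E[y\mid z,\mathcal B]-\mathbb E[y\mid z]\big)^2=0 .$$

*Proof sketch.* Given the entire signal, the law of $\mathcal B$ is almost unchanged by a time shift. Its correlation with the present therefore equals, up to a small error, its correlation with a time average. That average is nearly deterministic. See Appendix C. ∎

## 6 Attention on Sign-Inconsistent Next-step-prediction

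Following [KLS+24], let $\mathcal E=\{u_du_{d+1}<0\}$. Let $\mathcal L_{\rm ood}$ be the risk conditioned on $\mathcal E$. The bound in Part 3 of Theorem 5.1 also holds for this risk.

**Proposition 6.1.**

- **Part 1.** In Theorem 5.1 with $\alpha<3-2/N$, the minimizer $F^*$ of $\mathcal L$ among order-blind forecasters has $\mathcal L_{\rm ood}(F^*)\to0$ in probability.
- **Part 2.** If $\alpha>3-2/N$ and $N\ge4$, then $\inf_F\mathcal L_{\rm ood}(F)\ge c(\omega)-o(1)$ in probability, with $c(\omega)>0$ almost surely. The infimum is over all order-blind $F$, including those trained on $\mathcal E$ itself.
- **Part 3.** Let $u$ instead be a centered stationary ergodic Gaussian signal, with variance one and lag-one correlation $\gamma\in(0,1)$. Fix $\sigma>0$ and let $d\to\infty$. If order-blind forecasters $F_d$ satisfy $\mathcal L(F_d)-\mathcal L^*\to0$, then
$$F_d-\frac{\gamma}{1+\sigma^2}\,x_d\to0\quad\text{in }L^2 .$$
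On $\mathcal E$, they are eventually worse than always predicting zero.

The proof is in Appendix F. By Part 3, even perfect training produces the failure at sign changes.

## 7 Discussion

### 7.1 The Multi-Dimensional Case and Positional Encodings

Theorem 5.2 already allows vector tokens. Its method also covers arbitrary absolute positional encodings when the embeddings are noisy.

**Proposition 7.1.** Let $x_k=u_k+\sigma\xi_k$ with $\sigma>0$ fixed. Suppose $u$ is stationary and square-integrable, and $\bigcap_M\sigma(u_k:k\le -M)$ is trivial, as for a stable Gaussian ARMA signal. Fix $D,B$ and $s>0$. For arbitrary measurable maps $E_{d,k}:\mathbb R\to\mathbb R^D$ bounded by $B$, form tokens
$$e_k=E_{d,k}(x_k)+s\zeta_k,\qquad \zeta_k\sim\mathcal N(0,I_D)\text{ independent}.$$
As $d\to\infty$, the optimal risk for predicting $x_{d+1}$ from $x_d$ and the multiset $\{e_1,\dots,e_{d-1}\}$ tends to $\mathbb E\operatorname{Var}(x_{d+1}\mid x_d)$.

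This is a qualitative limit, and convergence may be very slow for large $D$.

### 7.2 Potential Solutions

Our results bear on each remedy suggested in [KLS+24].

- **Differential attention, other optimizers and weight decay** preserve order-blindness. On their own, they cannot overcome the lower bounds.
- **Patching** helps by a precise amount. If the sequence of non-overlapping signal patches is ergodic, Theorem 5.2 says that the limiting risk is that of the best forecast from the last patch.
- **Rotary encodings** break the symmetry, so our lower bounds do not apply to them. The same is true of noiseless absolute encodings, overlapping patches and stacked causal layers.

Part 1 of Theorem 5.1 proves that good weights exist, not that gradient descent finds them. We leave the case $\alpha=3-2/N$ open.

## 8 Conclusion

For attention without positional information, the gap to linear forecasting is governed by window length and noise. On stationary state space data, it becomes unavoidable at the exponent $3-2/N$. On any noisy ergodic signal, the unordered history eventually contributes nothing. An architecture must therefore preserve order to benefit from arbitrarily long windows.

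# Appendix

## A Notations

We write $\mathbb T=\mathbb R/\mathbb Z$, $e(x)=e^{2\pi\mathrm ix}$ and $\ell=\log(1/\sigma)$. For real $x$, $\|x\|$ is its distance to $\mathbb Z$. The Euclidean norm of a vector or tensor is $|\cdot|$. Constants $c,C>0$ never depend on $\sigma$. Set $D_a(x)=\sin(\pi ax)/\sin(\pi x)$.

In Definition 4.1, polar coordinates in each block of $h$ give
$$u_k=g(\theta_k),\qquad g(\theta)=\sum_{j=1}^qR_j\cos2\pi\theta^j,\qquad \theta_k=\phi+\Big(k-\frac{d+1}2\Big)\omega .$$
Here $R$, $\phi$ and $\omega$ are independent, $\phi$ is uniform on $\mathbb T^q$, and the $R_j$ are independent Rayleigh variables. Put $\bar R=\sum_jR_j$.

The points $\theta_k$ are uniform on $\mathbb T^q$ and **pairwise independent** over the randomness of $(\phi,\omega)$. For $n\in\mathbb Z^q$,
$$\sum_{k=1}^de(n\cdot\theta_k)=e(n\cdot\phi)\,D_d(n\cdot\omega). \tag{2}$$

## B Probability Tools and Facts

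We use the Gaussian Poincaré inequality and the bound $\mathrm{TV}(\mathcal N(a,\sigma^2I),\mathcal N(b,\sigma^2I))\le|a-b|/(2\sigma)$.

**Fact B.1 ([Sch64]).** For almost every $\omega$ and every $\epsilon>0$, there is $C$ such that
$$\big|\#\{1\le k\le a:\phi+k\omega\in B\}-a\operatorname{vol}(B)\big|\le Ca^\epsilon$$
for all $a\ge1$, all $\phi$, and all products of arcs $B\subset\mathbb T^q$.

**Fact B.2 (Minkowski–Mahler).** A unimodular lattice in $\mathbb R^{q+1}$ with no nonzero vector shorter than $\eta$ has a basis of vectors of length at most $C(q,\eta)$.

**Fact B.3 (Bessel functions).** Fix $\eta\in(0,1)$. Uniformly over integers $\nu\ge0$:

- **Part 1.** If $0\le x\le(1-\eta)\nu$, then $|J_\nu(x)|\le e^{-c\nu}$.
- **Part 2.** For $x\ge\max(1,(1+\eta)\nu)$, we have $|J_\nu(x)|+|J_\nu'(x)|\le Cx^{-1/2}$. In each unit interval of this range, the set where $|J_\nu(x)|\le sx^{-1/2}$ has measure at most $Cs$.

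*Proof.* Shifting the contour in Bessel's integral gives $|J_\nu(x)|\le e^{x\sinh s-\nu s}$ for $s>0$. A small $s$ proves Part 1.

For Part 2, $Y=\sqrt xJ_\nu$ solves $Y''+QY=0$, where $Q=1-(\nu^2-\frac14)/x^2$ is monotone and comparable to $1$. The energy $E=QY^2+Y'^2$ satisfies $|(\log E)'|\le|(\log Q)'|$ and tends to $2/\pi$. Hence $Y^2+Y'^2\asymp1$ and $|Y''|\le C$. So $|Y'|\ge c$ on a neighborhood of fixed size around any point where $|Y|$ is sufficiently small. Both claims follow. ∎

**Fact B.4 (after [ZKR+17]).** Every square-integrable order-blind function is an $L^2$ limit of networks made of a token-wise MLP, one uniform attention layer with a residual connection, and an output MLP.

*Proof.* Such a function is a measurable function of $x_d$ and the averages $d^{-1}\sum_kx_k^r$, $1\le r\le d$. Approximate it by a bounded continuous function of these quantities. Then approximate that function and the powers by ReLU MLPs on compact sets, and clip the output. ∎

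## C Shifting the Window

Work in the setting of Section 5.2, at first without ergodicity. Let $G=G(u)$ and $m=m(z)$ be bounded by $1$ in absolute value. Given $u$, let $Q_0$ be the law of $\mathcal B$ and let $\kappa_0$ be the density of $z$. Define
$$\Psi_0(z)=\kappa_0(z)\,(G-m(z)).$$
Let $Q_a$ and $\Psi_a$ be the same objects for the signal shifted by $a$ steps.

**Lemma C.1.** For every $M\ge1$,
$$\mathbb E\big|\mathbb E[G\mid z,\mathcal B]-m(z)\big|\le\frac4M\sum_{a=1}^M\mathbb E\,\mathrm{TV}(Q_0,Q_a)+\int\mathbb E\Big|\frac1M\sum_{a=1}^M\Psi_a(z)\Big|\,dz .$$

*Proof.* Let $F(z,\mathcal B)$ be the sign of the difference on the left. By conditional independence, the left side equals
$$\mathbb E\iint F(z,b)\,\Psi_0(z)\,Q_0(db)\,dz. \tag{3}$$
By stationarity we may replace $(\Psi_0,Q_0)$ by $(\Psi_a,Q_a)$. Since $\int|\Psi_a|\le2$, changing $Q_a$ back to $Q_0$ costs at most $4\,\mathbb E\,\mathrm{TV}(Q_0,Q_a)$. Average over $a$ and use $|F|\le1$. ∎

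**Lemma C.2.** Let $\kappa^*$ be a positive density and $f$ any density. Compare the multiset of one draw from $f$ and $r$ draws from $\kappa^*$ with that of $r+1$ draws from $\kappa^*$. Their total variation distance $\varepsilon_r(f)$ tends to zero as $r\to\infty$. The convergence is uniform over densities $f$ dominated by one integrable function.

*Proof.* The likelihood ratio is $\frac1{r+1}\sum_i(f/\kappa^*)(X_i)$, with $X_i\sim\kappa^*$ independent. Apply the $L^1$ law of large numbers. Truncation gives the uniformity. ∎

**Proof of Theorem 5.2.** Conditional expectations are $L^2$ contractions, so it suffices to prove $L^1$ convergence when $|y|\le1$. Take $G=\mathbb E[y\mid u]$ and $m=\mathbb E[y\mid z]$.

The density $\kappa(u_0,\cdot)$ is a random element of the separable space $L^1$. Choose a positive density $\kappa^*$ in the support of its law.

The multisets described by $Q_0$ and $Q_1$ share all their indices but one. Fix $r$. By ergodicity, with probability tending to one, at least $r$ shared indices have densities within total variation $r^{-2}$ of $\kappa^*$. Replace $r$ of these densities by $\kappa^*$, and then replace each unshared token using Lemma C.2. The two laws now coincide. Hence
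$$\limsup_{d\to\infty}\mathbb E\,\mathrm{TV}(Q_0,Q_1)\le2/r+2\,\mathbb E\,\varepsilon_r(\kappa(u_0,\cdot)).$$
The right side tends to zero as $r\to\infty$. By the triangle inequality and stationarity, the first term in Lemma C.1 vanishes as $d\to\infty$ for each fixed $M$.

The second term does not depend on $d$. For almost every $z$, the sequence $\Psi_a(z)$ is centered and ergodic, and $\mathbb E|\Psi_0(z)|$ is integrable in $z$. The mean ergodic theorem and dominated convergence make this term vanish as $M\to\infty$. ∎

**Proof of Proposition 7.1.** Reduce to a bounded label as above, with $z=x_d$. Given $u$, each $e_k$ has density between $c\kappa^*$ and $C\bar\kappa$, where $\kappa^*$ and $\bar\kappa$ are the densities of $\mathcal N(0,s^2I/2)$ and $\mathcal N(0,2s^2I)$. Thus each token can be generated by drawing from $\kappa^*$ with probability $c$.

Fix $M$. The number of these draws among $e_1,\dots,e_{d-M}$ tends to infinity in probability. By Lemma C.2, we can replace $e_{d-M+1},\dots,e_{d-1}$, one at a time, by draws from $\kappa^*$ at total cost $o(1)$.

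The resulting law depends only on $u_{\le d-M}$. So (3) is at most
$$o(1)+\int\mathbb E\big|\mathbb E[\Psi_0(z)\mid u_{\le d-M}]\big|\,dz.$$
The integral does not depend on $d$. It tends to zero as $M\to\infty$ by reverse martingale convergence and dominated convergence. ∎

## D Long Windows: Proof of Part 2 of Theorem 5.1

Assume $\alpha>3-1/q$. Condition on $R$, on which constants may depend. Put $M=\lceil\ell/\sigma\rceil$, so that $M\le d/4$ for small $\sigma$. Let $Q_a$ be the law of the multiset $\{x_{1+a},\dots,x_{d-1+a}\}$ given $(\phi,\omega)$.

### D.1 Geometry of the Level Sets

Define
$$\chi=\arccos(g/\bar R)\in[0,\pi],\qquad S_s=\{\chi\le s\},\qquad w(s)=\min(s,\pi-s)^{q-1}.$$
Let $\mu(s,t)$ be the volume of the set where $\chi$ lies between $s$ and $t$.

**Lemma D.1.**

- **Part 1.** $\mu(s,t)\ge c\,w(s)\,|t-s|$, and $\mu(0,s)=\mu(\pi-s,\pi)\le Cs^q$.
- **Part 2.** For $T\ge1$, $\ \sum_{T\le\max_j|n_j|<2T}|\widehat{1_{S_s}}(n)|^2\le Cw(s)/T$.
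- **Part 3.** Suppose a set of at most $M$ points has discrepancy (absolute difference between actual and expected count) at most $\Lambda\ge1$ on all products of arcs. Then its discrepancy on $S_s$ is at most $C\Lambda(1+M^{1-1/q}w(s))$.

*Proof.* Translation by $(\frac12,\dots,\frac12)$ changes $g$ to $-g$. Passing to complements, we may assume $s\le\pi/2$. Then $S_s$ lies in a cube of side $Cs$ around $0$, and it is closed under decreasing any $\|\theta^j\|$.

**Proof of Part 1.** The cube gives the upper bound. The variable $R_j(1-\cos2\pi\theta^j)$ has density at least $cx^{-1/2}$ on $(0,2R_j)$. By convolution, $\bar R-g$ has density at least $cx^{q/2-1}$ near zero, and its density is bounded below on compact subsets of $(0,2\bar R)$. By symmetry and a change of variables, $\chi$ has density at least $cw$. Finally, $w\ge2^{1-q}w(s)$ on the half of the interval from $s$ to $t$ nearest to $s$.

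**Proof of Part 2.** Every coordinate circle meets $S_s$ in an arc, and the circles that meet it have measure $O(w(s))$. Translation by $1/(4T)$ in coordinate $j$ therefore changes $1_{S_s}$ by $O(w(s)/T)$ in squared $L^2$ norm. Apply Parseval, use $|1-e(n_j/4T)|^2\ge2$ for $T\le|n_j|<2T$, and sum over $j$.

**Proof of Part 3.** Divide each orthant into cubes of side comparable to $M^{-1/q}$, and put $k=1+sM^{1/q}$. The cubes contained in $S_s$ form $O(k^{q-1})$ columns, and so do the cubes meeting $S_s$. By monotonicity, these two families differ by at most one cube on each diagonal in direction $(1,\dots,1)$. Their volumes thus differ by $O(k^{q-1}/M)$. Apply the hypothesis to each column. ∎

### D.2 Noise Hides the Shift

**Lemma D.2.** $\max_{a\le M}\mathbb E\,\mathrm{TV}(Q_0,Q_a)\to0$.

*Proof.* Fix $0<\epsilon<\alpha-3+1/q$ and put $W=M^{1-1/q+\epsilon}$. Write $\chi_k=\chi(\theta_k)$ and
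$$\Delta(s)=\#\{1\le k\le a:\chi_k\le s\}-\#\{d\le k<d+a:\chi_k\le s\}.$$
Let $\Omega$ be the event that the following three conditions hold.

1. $\|n\cdot\omega\|\ge M^{-\epsilon/2}|n|^{-q}$ for $0<|n|\le M$.
2. Every run of at most $M$ consecutive $\theta_k$ has box discrepancy at most $M^{\epsilon/4}$.
3. No $\chi_k$ with $k\in[1,M]\cup[d,d+M)$ is within $s_0=M^{-(1+\epsilon/2)/q}$ of $0$ or $\pi$.

Union bounds and Fact B.1 give $\Pr[\Omega]\to1$.

*Bounding $\Delta$.* On $\Omega$, we have $\Delta(s)=0$ if $\min(s,\pi-s)<s_0$. For the other $s$, Part 3 of Lemma D.1 applies. Hence, on $\Omega$,
$$|\Delta(s)|\le CWw(s)\quad\text{for all }s. \tag{4}$$

For $n\ne0$, the variable $n\cdot\omega$ is uniform modulo one. Since $\int_0^1D_a^2=a$ and $|D_a(x)|\le1/(2\|x\|)$, the expectation of $D_a(n\cdot\omega)^2$ restricted to condition 1 is at most $C\min(M,M^{\epsilon/2}|n|^q)$. Parseval in $\phi$ and Part 2 of Lemma D.1 now give
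$$\mathbb E[\Delta(s)^2;\Omega]\le Cw(s)\sum_{T=1,2,4,\dots}\frac{\min(M,M^{\epsilon/2}T^q)}T\le CWw(s). \tag{5}$$

*Matching the two windows.* Sort the values $\chi_k$ in each window. Let $I_i$ be the half-open interval between the two $i$-th smallest values. Let $N(s,t)$ count the shared indices $a<k<d$ with $\chi_k$ between $s$ and $t$.

The indices $i$ with $s\in I_i$ form an integer interval of length $|\Delta(s)|$. Its endpoints are the two counting functions at $s$. When $s$ moves to $t$, both endpoints move in the same direction by at least $N(s,t)$. Therefore
$$\sum_i|I_i|^2=\iint\#\{i:s,t\in I_i\}\,ds\,dt\le\iint\big(|\Delta(s)|-N(s,t)\big)_+\,ds\,dt .$$
The last integrand is at most
$$\big(|\Delta(s)|-\tfrac d4\mu(s,t)\big)_++|\Delta(s)|\cdot1\{N(s,t)<\tfrac d4\mu(s,t)\}.$$

By Part 1 of Lemma D.1, the first term integrates in $t$ to at most $C\Delta(s)^2/(dw(s))$. By (5), its expected contribution on $\Omega$ is $O(W/d)$.

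For the second term, there are at least $d/2$ shared indices. Pairwise independence and Chebyshev's inequality bound the probability of the indicator by $8/(d\mu(s,t))$. By (4), the expected contribution on $\Omega$ is at most
$$CW\iint w(s)\min\Big(1,\frac C{dw(s)|t-s|}\Big)\,ds\,dt\le\frac{CW\log d}d .$$

Since $g=\bar R\cos\chi$, this matching moves the signal vector by at most $\bar R(\sum_i|I_i|^2)^{1/2}$. The Gaussian total variation bound yields
$$\mathbb E\,\mathrm{TV}(Q_0,Q_a)\le\Pr[\Omega^c]+C\sqrt{\frac{W\log d}{d\sigma^2}}\to0. \qquad∎$$

### D.3 Averaging over Shifts

**Lemma D.3.** For every bounded measurable $G=G(\omega,\theta_d)$,
$$\mathbb E[G\mid\omega,R,x_d,\mathcal B]-\mathbb E[G\mid\omega,R,x_d]\to0\quad\text{in }L^1.$$

*Proof.* Finite sums of products $G_1(\omega)G_2(\theta_d)$ of bounded functions are dense in $L^1$. So we may take $G=G(\theta_d)$ with $|G|\le1$. Then $m(z)=\mathbb E[G\mid R,x_d=z]$ does not depend on $\omega$.

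Apply Lemma C.1 to the latent process $(\theta_k)$ given $\omega$, and average over $\omega$. The first term vanishes by Lemma D.2.

Let $\varphi_\sigma$ be the noise density. The variables $\Psi_a(z)=\varphi_\sigma(z-u_{d+a})(G(\theta_{d+a})-m(z))$ are centered and pairwise independent. The second term is therefore at most
$$\frac2{\sqrt M}\int\big(\mathbb E\,\varphi_\sigma(z-u_d)^2\big)^{1/2}dz\le\frac C{\sqrt{M\sigma}}\to0,$$
by Cauchy–Schwarz with weight $1+z^2$. ∎

**Proof of Part 2 of Theorem 5.1.** We have $v=-\sum_jR_j\sin(2\pi\omega_j)\sin(2\pi\theta_d^j)$. The symmetry $\theta_d\mapsto-\theta_d$ gives $\mathbb E[v\mid\omega,R,x_d]=0$. Apply Lemma D.3 and integrate over $R$, using $|v|\le\bar R$. This shows that $\hat v=\mathbb E[v\mid\omega,x_d,\mathcal B]\to0$ in $L^2$.

Put $V=\sum_j\lambda_j^2\sin^2(2\pi\omega_j)$. Then $V=\mathbb E[v^2\mid\omega]=\mathbb E[vy\mid\omega]$. The optimal forecaster is $F^*=\mathbb E[y\mid\omega,x_d,\mathcal B]$, and
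$$\sqrt{\mathcal L^*V}\ge\mathbb E[(y-F^*)v\mid\omega]=V-\mathbb E[F^*\hat v\mid\omega]=V-o(1).$$
Finally, $\mathbb EV=1/2$. ∎

## E Short Windows: Proof of Part 1 of Theorem 5.1

If $q=1$, then
$$\sum_{k\le d}x_k=D_d(\omega)R\cos2\pi\phi+\sigma\sum_{k\le d}\xi_k,\qquad x_d=R\cos\big(2\pi\phi+\pi(d-1)\omega\big)+\sigma\xi_d .$$
This is a triangular linear system for $(R\cos2\pi\phi,R\sin2\pi\phi)$. Its diagonal entries have moduli at least $|\sin\pi d\omega|$ and $|\sin\pi(d-1)\omega|$, which are bounded away from zero in probability. Since $\sigma\sqrt d\to0$, the state can be estimated consistently. Clipping the estimate of $u_{d+1}$ at a large constant gives the claim.

From now on, $q\ge2$ and $0<\alpha<3-1/q$.

### E.1 Setup

Draw $h'$ from the conditional law of $h$ given $(\omega,x_d,\mathcal B)$, conditionally independently of $h$. Primes denote quantities belonging to $h'$. Then
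$$\mathbb E\,\mathcal L^*=\sigma^2+\tfrac12\mathbb E\langle P_{d+1},h-h'\rangle^2 .$$
Both states are Gaussian, so by uniform integrability it suffices to prove $|h-h'|\to0$ in probability. Each state has the same joint law with $(\omega,x_d,\mathcal B)$. **Every high-probability statement about $h$ and these data therefore also holds for $h'$.**

For a small $\epsilon>0$, set
$$\delta=\sigma^{\epsilon/6},\quad T_0=\sigma^{-\epsilon}\max(1,d\sigma^2)^{1/(q-1)},\quad T_1=\min(d^{1/q},1/\sigma),\quad M=T_0^q .$$
Because $(\alpha-2)q/(q-1)<1$, we can choose $\epsilon<\min(\alpha,1)/2$ so that, for small $\sigma$,
$$M\le\sigma^{-1+2\epsilon},\qquad T_0\le T_1,\qquad M\le T_1\ \text{ if }\alpha\le2. \tag{6}$$

The *scales* are $T_1$ and the numbers $T_0\delta^{-i/(2q)}<T_1$, for $i=0,1,\dots$. Their number is bounded. To each scale associate the unimodular lattice
$$\Lambda_T=\big\{\big(n/T,\ T^q(n\cdot\omega+m)\big):n\in\mathbb Z^q,\ m\in\mathbb Z\big\}.$$

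Fix $\eta\in(0,1/100)$. Let $\mathcal G_\eta$ be the event that:

- all $R_j$ lie in $[\eta,1/\eta]$;
- any two of them differ by a factor of at least $1+10\eta$;
- no $\Lambda_T$ has a nonzero vector shorter than $\eta$.

A union bound shows that the last condition fails with probability $O(\eta)$. Thus $\Pr[\mathcal G_\eta]\to1$ as $\eta\to0$, uniformly in small $\sigma$. We work on $\mathcal G_\eta$ for both states and let $\eta\to0$ last. Constants may depend on $\eta$, and "w.h.p." means outside a further event of probability $o(1)$.

Fix a large $K=K(\eta)$. A nonzero $n\in\mathbb Z^q$ is *odd* if $\sum_jn_j$ is odd. It is *resonant* at scale $T$ if some $(n,m)$ gives a vector of $\Lambda_T$ of length at most $K$. It is *usable* if, in addition, $n$ is odd and $(n,m)$ is primitive.

There are $O(T^q)$ candidates for $n$, each resonant with probability $O(T^{-q})$. Union bounds show that w.h.p. every resonant $n$ satisfies
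$$|n|\ge T/\ell,\qquad|D_d(n\cdot\omega)|\ge T^q/\ell,\qquad\|4n\cdot\phi\|\ge1/\ell. \tag{7}$$
For the middle inequality, note that $T^q\le d$. Hence $|\sin\pi dx|\le\pi K/\ell$ holds on only an $O(1/\ell)$ fraction of $[0,KT^{-q}]$. Similarly, for any fixed $K'$, w.h.p.
$$\|n'\cdot\omega\|\ge T^{-q}/\ell\quad\text{for all }0<|n'|\le K'T. \tag{8}$$

### E.2 Amplitudes

Let $\hat R$ be $R$ rounded coordinatewise to the grid $(\sigma^\epsilon/T_1)\mathbb Z$.

**Lemma E.1.** W.h.p., $\hat R'$ is a permutation of $\hat R$.

*Proof.* For $r\le2q$, the scaled Hermite polynomial $\sigma^r\mathrm{He}_r(x_k/\sigma)$ has conditional mean $u_k^r$ and conditional variance $O(\sigma^2)$. By (2), $d^{-1}\sum_ku_k^r=\int g^r+O_\omega(1/d)$. Hence the first $2q$ moments of $g$ and $g'$ agree w.h.p. up to $\varkappa=\ell(1/d+\sigma/\sqrt d)$.

We have $\log\int e^{\mathrm itg}=\sum_j\log J_0(tR_j)$ near $t=0$. Also $J_0(t)=\prod_i(1-t^2/z_i^2)$ with real zeros $z_i$, so every Taylor coefficient of $\log J_0$ of positive even order is nonzero. The first $q$ power sums of $(R_j^2)_j$ are therefore polynomials in these moments.

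On the compact set of ordered, separated amplitudes, the power-sum map is injective and has a nonsingular Vandermonde Jacobian. Its inverse is thus Lipschitz. So the sorted amplitudes of the two states differ by $O(\varkappa)$.

Since $T_1\le\sqrt d$, we have $\varkappa=o(\sigma^\epsilon/T_1)$. W.h.p., no $R_j$ is within $O(\varkappa)$ of a rounding boundary. ∎

### E.3 Reading a Resonant Phase

The Jacobi–Anger expansion gives
$$\sin(tg(\theta))=\sum_{n\text{ odd}}b_n(tR)\,e(n\cdot\theta),\qquad b_n(z)=(-1)^{(\sum_j|n_j|-1)/2}\prod_jJ_{|n_j|}(z_j).$$
For odd $n$ and a permutation $r$ of $\hat R$, put
$$t(n,r)=\max_j|n_j|/r_j,\qquad I=[(1+2\eta)\,t(n,r),\ (1+3\eta)\,t(n,r)].$$
Define a filter and a statistic by
$$A(t)=\frac{1_I(t)\,b_n(tr)}{\int_Ib_n(sr)^2ds},\qquad\psi_\sigma(x)=\int A(t)e^{\sigma^2t^2/2}\sin(tx)\,dt,\qquad Y(n,r)=\frac{\sum_{k\le d}\psi_\sigma(x_k)}{2D_d(n\cdot\omega)}.$$
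For given $n$ and $r$, this statistic depends only on $(\omega,x_d,\mathcal B)$.

**Lemma E.2.** W.h.p., for every scale, every usable $n$ and every permutation $r$ of $\hat R$:

- **Part 1.** If $r=\hat R$, then $Y(n,r)=\cos(2\pi n\cdot\phi)+O(\delta^2)$.
- **Part 2.** If $t(n,R)\ge(1+5\eta)\,t(n,r)$, then $Y(n,r)=O(\delta^2)$.

*Proof.* Condition on $R$. Fix $r$ and an odd $n$ with $T/\ell\le|n|\le KT$, and write $t_*=t(n,r)$. By Fact B.3, $|b_n(tr)|\le Ct_*^{-q/2}$ on $I$, and $|b_n(tr)|\ge ct_*^{-q/2}$ on at least half of $I$. Hence
$$|A|\le Ct_*^{q/2-1},\qquad\int A^2\le CT^{q-1}.$$

Let $X$ be $u_k$ or $x_k$. Over $\phi$ and the noise, its characteristic function is bounded by $\prod_j|J_0(sR_j)|\le C/(1+|s|)$. Schur's test gives, for $f$ supported in $[0,CT]$,
$$\mathbb E\Big|\int f(t)e^{\mathrm itX}dt\Big|^2\le C\ell\int|f|^2. \tag{9}$$

*Noise.* The conditional mean of $\psi_\sigma(x_k)$ is $\psi_0(u_k)$. Since $\sigma T\le1$, the Poincaré inequality and (9) give, for every $\omega$,
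$$\mathbb E\Big|\sum_k\big(\psi_\sigma(x_k)-\psi_0(u_k)\big)\Big|^2\le C\ell\,d\sigma^2\,T^{q+1}\le C\ell\sigma^\epsilon T^{2q}. \tag{10}$$
The last step uses $T\ge T_0$.

*Expansion of the signal.* Put $\beta(n')=\int A(t)b_{n'}(tR)\,dt$. By (2), Parseval and (9),
$$\sum_k\psi_0(u_k)=\sum_{n'\text{ odd}}\beta(n')D_d(n'\cdot\omega)e(n'\cdot\phi),\qquad\sum_{n'}\beta(n')^2\le C\ell T^{q-1}.$$
For large $K'$, Part 1 of Fact B.3 makes the total contribution of $|n'|>K'T$ smaller than every power of $\sigma$. We call such contributions negligible.

*Modes outside $\mathbb Zn$.* If $n'$ is not parallel to $n$, then $n'\cdot\omega$ and $n\cdot\omega$ are independent modulo one. So the expectation of $D_d(n'\cdot\omega)^2$, restricted to (8) and to $n$ being resonant, is $O(\ell T^q\cdot T^{-q})=O(\ell)$.

If $n'$ is parallel to $n$, write $n=ln_0$ and $n'=l'n_0$, with $n_0$ primitive and $l\nmid l'$. When $n$ is usable, $\gcd(l,m)=1$. Hence
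$$\|n'\cdot\omega\|\ge\|l'm/l\|-O(\ell T^{-q})\ge c/T .$$
Thus $D_d(n'\cdot\omega)^2\le CT^2\le CT^q$, and the same $O(\ell)$ bound holds when restricted to $n$ being usable.

By Parseval in $\phi$, the modes outside $\mathbb Zn$ have total second moment $O(\ell^2T^{q-1})$, restricted to (8) and to $n$ being usable. Sum this bound over the $O(T^q)$ choices of $n$. Sum (10) likewise, weighted by the probability that $n$ is resonant. Since $T\ge\sigma^{-\epsilon}$, Markov's inequality shows that w.h.p. all these errors are at most $\ell^2\sigma^{\epsilon/2}T^q$. By (7), they contribute $O(\delta^2)$ to $Y(n,r)$.

*Modes in $\mathbb Zn$.* In Part 1, the derivative bound in Fact B.3 and $T|R-\hat R|\le C\sigma^\epsilon$ give $\beta(\pm n)=1+O(\sigma^\epsilon)$. The modes $\pm3n,\pm5n,\dots$ are negligible, by Part 1 of Fact B.3 in the coordinate attaining $t_*$.

In Part 2, the coordinate attaining $t(n,R)$ satisfies $tR_j\le(1-\eta)|n_j|$ throughout $I$. So all multiples of $n$ are negligible. ∎

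### E.4 Locating the Orbit

**Lemma E.3.** W.h.p., $\hat R'=\hat R$ and
$$\phi'=\varsigma\phi+a\omega+\zeta\pmod{\mathbb Z^q}$$
for a sign $\varsigma$, an integer $|a|\le M$, and a vector $|\zeta|\le C\delta/T_1$.

*Proof.* By Fact B.2, each $\Lambda_T$ has a basis of bounded length. Some basis vector has odd $n$. Adding it to the even ones gives a bounded basis whose modes $n^{(0)},\dots,n^{(q)}$ are all odd. For large $K$, these modes and the modes $n^{(0)}+2n^{(i)}$, $i\ge1$, are usable.

*Amplitudes.* Suppose $\hat R'\ne\hat R$. By Lemma E.1 and separation, $R'_j\le\hat R_j/(1+5\eta)$ for some $j$. Choose an odd lattice vector within bounded distance of $K/2$ times the $j$-th unit vector. Divide $(n,m)$ by the gcd of its coordinates. The resulting $n$ is usable, and for large $K$ coordinate $j$ attains $t(n,\hat R)$.

Thus $t(n,R')\ge(1+5\eta)\,t(n,\hat R)$. Apply Part 1 of Lemma E.2 to $h$ and Part 2 to $h'$, both for the statistic $Y(n,\hat R)$. We obtain $\cos(2\pi n\cdot\phi)=O(\delta^2)$, contradicting (7).

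*Signs.* Part 1 of Lemma E.2 now applies to both states with the same statistic. Hence $n\cdot\phi'=\pm n\cdot\phi+O(\delta)$ modulo one, for each usable $n$.

If $n^{(0)}$ and $n^{(i)}$ had opposite signs, the relation for $n^{(0)}+2n^{(i)}$ would force $\|2n^{(0)}\cdot\phi\|$ or $\|4n^{(i)}\cdot\phi\|$ to be $O(\delta)$. This contradicts (7). So one sign $\varsigma$ works for the whole basis.

*One scale.* We use the classical transference argument. Let $\vartheta\in\mathbb R^q$ represent $\phi'-\varsigma\phi$. Each $n^{(i)}\cdot\vartheta$ is within $O(\delta)$ of an integer. Choose $z\in\mathbb Z^q$ and $a\in\mathbb Z$ so that the functional $(n,m)\mapsto n\cdot z-am$ takes these integer values on the basis. With $\zeta=\vartheta-z-a\omega$,
$$n\cdot\vartheta-(n\cdot z-am)=\big\langle(n/T,\ T^q(n\cdot\omega+m)),\ (T\zeta,\ aT^{-q})\big\rangle .$$
The basis is bounded and has determinant $\pm1$. Therefore
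$$|\zeta|\le C\delta/T,\qquad|a|\le C\delta T^q. \tag{11}$$

*Consecutive scales.* Let $T<T'\le T\delta^{-1/(2q)}$ be consecutive scales, with triples $(\varsigma,a,\zeta)$ and $(\varsigma',a',\zeta')$. By (11), $|a|,|a'|\le C\sqrt\delta\,T^q$. Pairing both representations of $\phi'$ with a mode resonant at scale $T$ gives $\|(\varsigma-\varsigma')n\cdot\phi\|=O(\sqrt\delta)$. By (7), $\varsigma=\varsigma'$.

Consequently $\zeta-\zeta'+(a-a')\omega\in\mathbb Z^q$. The vector $(T(\zeta-\zeta'),(a-a')T^{-q})$ therefore has integer inner products with $\Lambda_T$. Its length is $o(1)$, so it is orthogonal to the bounded basis and equals zero.

All scales thus give the same triple. Apply (11) at $T_0$ to bound $a$, and at $T_1$ to bound $\zeta$. ∎

Let $\tilde h$ be the state with amplitudes $R'$ and phase $\phi+\varsigma\zeta$. Lemma E.3 gives
$$|\tilde h-h|\le C\delta/T_1,\qquad u'_k=\begin{cases}\tilde u_{k+a}&\text{if }\varsigma=1,\\ \tilde u_{d+1-k-a}&\text{if }\varsigma=-1.\end{cases} \tag{12}$$
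In particular, the multisets $\{u'_k\}_{k\le d}$ and $\{\tilde u_k\}_{k\le d}$ differ by at most $M$ replacements.

### E.5 Local Refinement

We need $|\tilde h-h|\le C\delta/M$. If $M\le T_1$, this follows from (12). In this subsection assume $M>T_1$. By (6), we then have $\alpha>2$ and $T_1=d^{1/q}$. Write
$$\|f\|_T^2=\frac1T\int_T^{2T}|f(t)|^2dt,\qquad W_m(t)=\sum_{k\le d}P_k^{\otimes m}e^{\mathrm itu_k}.$$

**Lemma E.4.** Fix $T$ with $T_1/\sqrt\delta\le T\le1/\sigma$. W.h.p.:

- **Part 1.** $\sum_{m\ge2}\|W_m\|_T/m!\le\ell\sqrt d$.
- **Part 2.** $\|\langle W_1,z\rangle\|_T\ge c\sqrt d\,|z|$ for all $z\in\mathbb R^N$.

*Proof of Part 1.* For $k\ne l$, we have $|P_k-P_l|^2=4\sum_j\lambda_j^2\sin^2\pi(k-l)\omega_j$. Averaging over $h$ and then $\omega$ gives, for $t\ge T$,
$$\mathbb E|W_m(t)|^2\le\sum_{k,l}\mathbb E\,e^{-t^2|P_k-P_l|^2/2}\le d+Cd^2T^{-q}\le Cd .$$
Apply Markov's inequality.

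*Proof of Part 2.* The squared norm equals $z^\top(\sum_kP_kP_k^\top+Z)z$, where
$$Z=\sum_{k\ne l}P_kP_l^\top\,\frac1T\int_T^{2T}e^{\mathrm it(u_k-u_l)}dt.$$
For almost every $\omega$, $d^{-1}\sum_kP_kP_k^\top$ tends to the diagonal matrix with entries $\lambda_j^2/2$. It suffices to show that $|Z|=o(d)$ in probability.

Let $t,t'$ be independent and uniform on $[T,2T]$. Averaging over $h$ gives
$$\mathbb E_h|Z|^2\le\sum_{k_1\ne k_2,\ k_3\ne k_4}\mathbb E_{t,t'}\exp\Big(-\tfrac12\big|t(P_{k_1}-P_{k_2})-t'(P_{k_3}-P_{k_4})\big|^2\Big). \tag{13}$$
Within this proof, put $a=k_1-k_2$, $b=k_3-k_4$ and $p=k_1+k_2-k_3-k_4$. Together with $k_1$, these determine the quadruple. The ratio $r=t/t'$ has bounded density on $[1/2,2]$. Block $j$ of the vector in (13) has length
$$2\lambda_jt'\,\big|r\sin(\pi a\omega_j)e^{\mathrm i\pi p\omega_j}-\sin(\pi b\omega_j)\big| .$$

Set $\rho=\ell/T$, $H=d^{1/q}$ and $s_j=|\sin\pi a\omega_j|$. Note that $H\rho\le\ell\sqrt\delta$. Up to a total error $d^4e^{-c\ell^2}=o(1)$, we may bound each exponential by the indicator of
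$$s_j|\sin\pi p\omega_j|\le2\rho,\qquad\big|rs_j-|\sin\pi b\omega_j|\big|\le\rho\qquad\text{for all }j. \tag{14}$$

Fix a small $\epsilon'>0$. By Fact B.1, w.h.p. every box with sides $l_j$ contains at most $Cd^{\epsilon'}\prod_j(1+Hl_j)$ of the points $k\omega$, $|k|\le2d$. Work on this event and fix $a\ne0$.

The first condition in (14) allows at most
$$Cd^{\epsilon'}\prod_j\big(1+H\min(1,\rho/s_j)\big)$$
values of $p$.

For the second condition, divide $[1/2,2]$ into $\lceil H\rceil$ equal intervals, with midpoints $r_i$. If $b$ is admissible for some $r$ in interval $i$, then $|\sin\pi b\omega_j|=r_is_j+O(1/H)$ for each $j$. This confines $b\omega_j$ to two arcs of length $O(H^{-1}(|1-r_is_j|+1/H)^{-1/2})$. The number of such $b$ is therefore at most
$$Cd^{\epsilon'}\prod_j\big(|1-r_is_j|+1/H\big)^{-1/2}.$$
Each is admissible on a subset of interval $i$ of measure at most $C\min(1/H,\rho/s_1)$.

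Thus, for fixed $a$ and $k_1$, the sum over $b,p$ of the probability of (14) is at most
$$\frac{Cd^{2\epsilon'}}H\sum_i\min\Big(1,\frac{H\rho}{s_1}\Big)\prod_j\frac{1+H\min(1,\rho/s_j)}{(|1-r_is_j|+1/H)^{1/2}}. \tag{15}$$

The $s_j$ are independent, with density $2/(\pi\sqrt{1-s^2})$. On $[0,1/4]$, the denominators in (15) are bounded below, and
$$\int_0^{1/4}\big(\min(1,H\rho/s)+H\min(1,\rho/s)\big)\,ds\le CH\rho\ell .$$
On $[1/4,1]$, the numerators are bounded and $\min(1,H\rho/s)\le4H\rho$. There we also have
$$\int_{1/4}^1(|1-r_is|+1/H)^{-1/2}(1-s)^{-1/2}ds\le C\ell,$$
by separating $1-s\le1/H$ and applying Cauchy–Schwarz to the rest.

So coordinate $1$ contributes $O(H\rho\ell)$ to the expectation of each summand in (15), and every other coordinate contributes $O(\ell)$. The expectation of (15) is $O(d^{2\epsilon'}\ell^{q+1}\sqrt\delta)$, which is $o(1)$ for small $\epsilon'$. There are at most $2d^2$ choices of $(a,k_1)$. Markov's inequality gives $|Z|=o(d)$. ∎

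**Lemma E.5.** W.h.p., $|\tilde h-h|\le C\delta/M$.

*Proof.* Put $z=\tilde h-h$ and $S_h(t)=\sum_{k\le d}e^{\mathrm it\langle P_k,h\rangle}$. We prove $|z|\le C\delta/T$ successively for $T=T_1\delta^{-i/2}$, stopping at the first $T\ge M$. There are boundedly many steps, and $T\le\sigma^{-1+\epsilon}$ in each. The case $i=0$ is (12).

The observable $e^{\sigma^2t^2/2}\sum_ke^{\mathrm itx_k}$ has conditional mean $S_h(t)$. Its conditional variance is $O(d\sigma^2T^2)$ for $t\le2T$. The same observable estimates $S_{h'}$, and $|S_{h'}-S_{\tilde h}|\le2M$ by (12). Hence, w.h.p.,
$$\|S_{\tilde h}-S_h\|_T\le\ell\sigma T\sqrt d+2M\le C\delta\sqrt d,$$
where we used (6) and $\sqrt d\ge1/\sigma$.

On the other hand,
$$S_{\tilde h}(t)-S_h(t)=\sum_{m\ge1}\frac{(\mathrm it)^m}{m!}\langle W_m(t),z^{\otimes m}\rangle .$$
The previous step gives $T|z|\le C\sqrt\delta$. By Lemma E.4, the norm of this series is at least
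$$cT|z|\sqrt d-4T^2|z|^2\ell\sqrt d\ge\tfrac c2\,T|z|\sqrt d .$$
Therefore $|z|\le C\delta/T$. ∎

### E.6 The Last Token Selects the Shift

In both cases, $M\le T_1$ and $M>T_1$, we now have $|\tilde h-h|\le C\delta/M$. W.h.p., both $u_d$ and $u'_d$ lie within $\ell\sigma\le\delta/M$ of $x_d$. By (12),
$$|u_{k^*}-u_d|\le C\delta/M,\qquad k^*=\begin{cases}d+a&\text{if }\varsigma=1,\\1-a&\text{if }\varsigma=-1.\end{cases}$$

For $k\ne d$, the difference $u_k-u_d$ is Gaussian given $\omega$, with standard deviation $|P_k-P_d|$. Since $q\ge2$, we have $\mathbb E|P_k-P_d|^{-1}\le C$. Hence
$$\Pr\big[|u_k-u_d|\le C\delta/M\big]=O(\delta/M).$$
There are $O(M)$ possible values of $k^*$, so a union bound gives $k^*=d$ w.h.p.

By (6), $M<d-1$. Thus $\varsigma=1$ and $a=0$, which means $h'=\tilde h$. It follows that $|h-h'|=o(1)$ w.h.p. Letting $\eta\to0$ proves Part 1 of Theorem 5.1. ∎

## F Generalization

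**Proof of Part 3 of Theorem 5.1.** Write
$$(X-1)\prod_{j=1}^q\big(X^2-2\cos(2\pi\omega_j)X+1\big)=X^{N+1}-\sum_{i=0}^Nw_iX^{N-i}.$$
This polynomial annihilates the signal, so $u_{d+1}=\sum_iw_iu_{d-i}$. Also $\sum_iw_i=1$, so $\sum_iw_ix_{d-i}$ is a residual linear network.

Its error involves only the noise. The coefficients of the polynomial have $\ell_1$ norm at most $2^{N+1}$, so the error has variance at most $4^{N+1}\sigma^2$. The error is independent of $\mathcal E$, and the same bound holds for $\mathcal L_{\rm ood}$. ∎

**Proof of Proposition 6.1.**

**Proof of Part 1.** The probability $\Pr[\mathcal E\mid\omega]$ is almost surely positive and does not depend on $\sigma$ or $d$. Moreover, $\mathcal L_{\rm ood}(F^*)\le\mathcal L^*/\Pr[\mathcal E\mid\omega]$.

**Proof of Part 2.** Replacing $y$ by $u_{d+1}$, revealing $R$, and clipping $F$ to $[-\bar R,\bar R]$ can only lower the optimal risk. Expand the square, and apply Lemma D.3 to $G=u_{d+1}^r1_{\mathcal E}$ for $r=0,1,2$. Uniformly in $F$, this gives
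$$\mathbb E[(F-y)^21_{\mathcal E}\mid\omega]\ge\mathbb E\Big[\inf_{f\in\mathbb R}\mathbb E\big[(f-u_{d+1})^21_{\mathcal E}\mid\omega,R,x_d\big]\ \Big|\ \omega\Big]-o(1).$$
Conditioning on $u_d$ in place of $x_d$ can only lower the main term, and makes it independent of $\sigma$ and $d$.

For $q\ge2$ and almost every $\omega$, the analytic map $\theta\mapsto(g(\theta),g(\theta+\omega))$ has rank two almost everywhere. So $(u_d,u_{d+1})$ has a joint density given $(\omega,R)$, and the main term is strictly positive. Divide by $\Pr[\mathcal E\mid\omega]$.

**Proof of Part 3.** We have $\mathcal L(F_d)-\mathcal L^*=\mathbb E(F_d-\mathbb E[y\mid x_d,\mathcal B])^2$. By Theorem 5.2, $F_d-bx_d\to0$ in $L^2$, where $b=\gamma/(1+\sigma^2)>0$. Finally,
$$\mathcal L_{\rm ood}(bx_d)-\mathcal L_{\rm ood}(0)=b^2\,\mathbb E[x_d^2\mid\mathcal E]-2b\,\mathbb E[u_du_{d+1}\mid\mathcal E]>0,$$
and this quantity does not depend on $d$. ∎
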